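# Confidence intervals for the Hurst parameter along all uniform grids: the exact almost sure envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide the quadratic variation confidence intervals for the Hurst parameter must be in order to hold, on one path, for all meshes $1/n$ at once. The limiting variance of the normalized statistic splits as $\sigma^2+\tau^2$, and its almost sure envelope is $\sigma\sqrt{2\log n}+\tau\sqrt{2\log\log n}$. We prove the corresponding integral test, which changes form at $H=1/4$. We also construct non-asymptotic simultaneous intervals whose thresholds attain the envelope up to $o(1)$. The same method gives the exact almost sure rate for the quadratic variation of Brownian motion along uniform partitions.

**Key words:** Aliasing; Confidence sequences; Fractional Brownian motion; Integral test; Quadratic variation.

**2020 Mathematics Subject Classification:** 60F15; 60G22; 62M09.

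## 1. Introduction

Consider a standard fractional Brownian motion $B$ with Hurst parameter $H\in(0,1)$, and put
$$S_n=\sum_{k=0}^{n-1}\big(B_{\frac{k+2}n}-2B_{\frac{k+1}n}+B_{\frac kn}\big)^2,\qquad Z_n=n^{2H-\frac12}S_n-\sqrt n\,(4-4^H).$$
Second differences of unit step, at a real distance $u$ from each other, have covariance
$$\rho(u)=\tfrac12\big(-|u-2|^{2H}+4|u-1|^{2H}-6|u|^{2H}+4|u+1|^{2H}-|u+2|^{2H}\big).$$
It is classical [7] that $Z_n$ converges in law to $N(0,c_H)$, where $c_H=2\sum_{r\in\mathbb Z}\rho(r)^2$.

Breton, Nourdin and Peccati [3] turned a concentration inequality for $Z_n$ into a non-asymptotic confidence interval for $H$, later sharpened by Breton and Coeurjolly [2]. The interval of [3] contains $H$ exactly when $|Z_n|$ lies below a certain threshold. Its level is guaranteed for each fixed $n$. It is also observed in [3] that the intervals computed from a single path shrink to $H$ as $n\to\infty$. This suggests a question: *which thresholds keep $H$ inside all of these intervals?*

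Two guesses come to mind. If $Z_n$ behaved like a normalized random walk, the critical threshold would be $\sqrt{2c_H\log\log n}$. If different grids gave independent errors, it would be $\sqrt{2c_H\log n}$. Both guesses are wrong. Define
$$\tau^2=2\int_{\mathbb R}\rho(u)^2du,\qquad \sigma^2=2\sum_{r\in\mathbb Z}\rho(r)^2-2\int_{\mathbb R}\rho(u)^2du .$$
These numbers are positive and add up to $c_H$. We shall prove that
$$\limsup_{n\to\infty}\Big(\pm Z_n-\sigma\sqrt{2\log n}-\tau\sqrt{2\log\log n}\Big)=0\quad\text{a.s.},\tag{1.1}$$
together with an integral test and a non-asymptotic counterpart. The reason is that $Z_n$ is essentially the sum of two terms. One is a stationary Gaussian process of variance $\tau^2$, evaluated at time $\log n$. The other, of variance $\sigma^2$, comes from aliasing and is almost uncorrelated across coprime values of $n$.

Almost sure convergence along non-nested partitions has a long history; see Dudley [6]. Upper bounds on the rate appear in Kubilius and Mishura [10] and Leahy and Nilssen [12]. Cont [5] recently proved convergence uniformly over shifted uniform grids, with a quantitative bound in the Brownian case. The inequalities of [2, 3] give $Z_n=O(\sqrt{\log n})$ a.s. Sharp laws of the iterated logarithm are known when the step is fixed and the horizon grows (see [1] and its references), but the dependence on $n$ is then entirely different. To our knowledge, even the leading constant in (1.1) is new, and the same is true of its analogue for the ordinary quadratic variation of Brownian motion (Remark 3.6).

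Section 2 collects the tools. Section 3 contains the results and their proofs. The letters $C,c$ denote positive constants depending at most on $H$ and on fixed test functions. Constants in almost sure $O(\cdot)$ estimates may be random.

## 2. Inequalities for quadratic forms and a Gaussian integral test

Let $W$ be an isonormal process over $L^2(\mathbb R)$. For a symmetric Hilbert–Schmidt operator $K$ with eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$, set
$$Q(K)=\sum_i\lambda_i\big(W(v_i)^2-1\big).$$
This is the double Wiener–Itô integral of $K$. Thus $Q$ is linear, $Q(h\otimes h)=W(h)^2-\|h\|_2^2$, and $E[Q(K)Q(K')]=2\operatorname{tr}(KK')$.

Write $\|K\|$ for the operator norm. For $2|s|\|K\|<1$ one has $\log Ee^{sQ(K)}\le s^2\|K\|_{HS}^2/(1-2|s|\|K\|)$. As in [11], this gives
$$P\Big(|Q(K)|>\sqrt{2x\,E[Q(K)^2]}+2\|K\|x\Big)\le2e^{-x},\qquad x>0.\tag{2.1}$$

The following comparison is a variant of results of Nourdin, Peccati and Viens [14] and Koike [8]; see also [4]. We include its short proof.

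**Proposition 2.1.** *Let $Y_i=Q(K_i)$ for $1\le i\le d$, with $d\ge2$, and let $G_1,\dots,G_d$ be independent $N(0,\sigma^2)$ variables. Put*
$$\Delta=\max_{i,j}\big|E[Y_iY_j]-\sigma^2\mathbf 1_{i=j}\big|+(\log d)\max_{i,j}\|K_i\|\,\|K_j\|_{HS}.$$
*If $h\in C^2(\mathbb R^d)$ is bounded together with its first two derivatives, then*
$$|Eh(Y)-Eh(G)|\le C\Delta\,\sup_y\sum_{i,j}|\partial_{ij}h(y)|.\tag{2.2}$$
*Moreover, for $z\in\mathbb R$ and $\delta>0$,*
$$P(\max_iY_i\le z-2\delta)\le P(\max_iG_i\le z)+C\Delta\,\delta^{-2}\log d.\tag{2.3}$$
*Here $C$ is universal.*

**Proof.** Take $G$ independent of $W$. By Gaussian and Malliavin integration by parts,
$$\frac d{ds}Eh(\sqrt s\,Y+\sqrt{1-s}\,G)=\frac12\sum_{i,j}E\big[\partial_{ij}h(\sqrt s\,Y+\sqrt{1-s}\,G)\,(\Gamma_{ij}-\sigma^2\mathbf 1_{i=j})\big],$$
where $\Gamma_{ij}=\frac12\langle DY_i,DY_j\rangle=E[Y_iY_j]+Q(K_iK_j+K_jK_i)$. The last operator has Hilbert–Schmidt norm at most $2\|K_i\|\|K_j\|_{HS}$. Hence (2.1) and a union bound give $E\max_{i,j}|\Gamma_{ij}-\sigma^2\mathbf 1_{i=j}|\le C\Delta$. This proves (2.2).

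Next, let $b=(\log d)/\delta$ and $m(y)=b^{-1}\log\sum_ie^{by_i}$. Then
$$0\le m(y)-\max_i y_i\le\delta,\qquad \sum_i|\partial_im|=1,\qquad \sum_{i,j}|\partial_{ij}m|\le2b.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Applying (2.2) to $h=\chi((m-z)/\delta)$ gives (2.3). ∎

We also use the following known result.

**Theorem 2.2 (Qualls and Watanabe [16]; see also [15, Theorem A]).** *Let $X$ be a continuous centered stationary Gaussian process with unit variance and covariance $O(t^{-c})$ at infinity. Suppose that $\|X(t)-X(0)\|_2\sim s(t)$ as $t\downarrow0$, where $s$ is continuous, increasing near $0$, and regularly varying at $0$ with index in $(0,1]$. Let $\theta$ be positive and nondecreasing, with $\theta(t)\to\infty$. Then the probability that $X(t)>\theta(t)$ for arbitrarily large $t$ is $0$ or $1$, according as*
$$\int^\infty\frac{e^{-\theta(t)^2/2}}{\theta(t)\,s^{-1}(1/\theta(t))}\,dt$$
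*converges or diverges.*

## 3. Main results

For $y>1$, set
$$w(y)=\begin{cases}y^{(1-4H)/(1+4H)}&\text{if }H<1/4,\\ \sqrt{\log y}&\text{if }H=1/4,\\ 1&\text{if }H>1/4.\end{cases}$$

**Theorem 3.1.** *Let $b_n\ge2$ be nondecreasing with $b_n\to\infty$, and put $z_n=\sigma\sqrt{2\log n}+\tau b_n$. If*
$$\sum_{n\ge1}\frac{w(b_n)}n\,e^{-b_n^2/2}\tag{3.1}$$
*converges, then a.s. $|Z_n|\le z_n$ for all large $n$. If it diverges, then a.s. each of the events $Z_n>z_n$ and $Z_n<-z_n$ occurs infinitely often.*

The non-asymptotic statement involves three more explicit functions of $H$:
$$\gamma=\Gamma(2H+1)\sin\pi H,\qquad R=\sum_{r\in\mathbb Z}|\rho(r)|,\qquad \mu=4\int_0^\infty(2u+1)\rho(u)^2du.$$
They are bounded on $(0,1)$, since $\rho(u)=O((1+|u|)^{-2})$ uniformly in $H$.

**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$. For $n\ge1$, put*
$$j=1+\lfloor\log n\rfloor,\qquad L=\log\frac{24(j+1)\log^2(j+1)}\varepsilon,\qquad \ell=j+L,$$
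$$a_n(H)=\sqrt{2\Big(\sigma^2+\frac\mu n\Big)\ell}+\tau\sqrt{2L+10\log L}+100\sqrt{\frac{\gamma\tau}L}+\frac{33R\ell}{\sqrt n}.$$
*Let $J_n$ be the smallest interval containing*
$$\big\{h\in(0,1):\ |n^{2h-1/2}S_n-\sqrt n(4-4^h)|\le a_n(h)\big\}.$$
*Then, for every $H\in(0,1)$, with probability at least $1-\varepsilon$ we have $|Z_n|\le a_n(H)$, and hence $H\in J_n$, for all $n\ge1$.*

Theorem 3.1 rests on a description of $(Z_n)$ in the windows
$$\Lambda(x)=\mathbb N\cap[x,\ x+x/\log^6x].$$
From now on, $G$ denotes an $N(0,\sigma^2)$ variable and $\nu$ its law.

**Theorem 3.3.** *On an enlargement of the probability space, there is a continuous centered stationary Gaussian process $U$ of variance $\tau^2$ such that a.s., as $x\to\infty$,*
$$\max_{n\in\Lambda(x)}(\pm Z_n)=\sigma\sqrt{2\log x}\pm U(\log x)+O\Big(\frac{\log\log x}{\sqrt{\log x}}\Big)\tag{3.2}$$
*and*
$$\sup_{I\text{ interval}}\Big|\frac{\#\{n\in\Lambda(x):Z_n-U(\log x)\in I\}}{\#\Lambda(x)}-\nu(I)\Big|\to0.\tag{3.3}$$

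**Corollary 3.4.** *Fix $a>0$. Almost surely, the set of limit points of $\frac1N\#\{n\le N:|Z_n|\le a\}$ is the interval $[0,\,P(|G|\le a)]$.*

**Remark 3.5.**

1. Taking $b_n=\sqrt{2\log\log n}+\delta$ for large $n$, with $\delta=0$ and then with $\delta>0$, gives (1.1). If $b_n^2=2\log\log n+\kappa\log\log\log n$, then (3.1) converges if and only if $\kappa>2+\big(\frac{1-4H}{1+4H}\big)_+$.

2. We have $a_n(H)=\sigma\sqrt{2\log n}+\tau\sqrt{2\log\log n}+o(1)$. By (1.1), subtracting any positive constant from these thresholds makes the probability of never crossing them equal to zero. The numerical constants in $a_n$ are crude, so the gain over a union bound appears only for extremely large $n$.

3. For $H=1/2$, we have $c_H=12$, $\tau^2=16/3$ and $\sigma^2=20/3$. A union bound with the exact variance gives the leading term $\sqrt{24\log n}$. The true leading term is $\sqrt{(40/3)\log n}$.

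4. Corollary 3.4 applies to the intervals of [3] with a fixed threshold. However high their level, almost every path has arbitrarily large $N$ for which $99\%$ of the intervals of index at most $N$ miss $H$.

**Proof of Theorem 3.3.** We use the moving average representation [13]. With $u_+^p=u^p\mathbf 1_{u>0}$, it gives
$$n^H\big(B_{\frac{k+2}n}-2B_{\frac{k+1}n}+B_{\frac kn}\big)=W(\psi_{n,k}),\qquad \psi_{n,k}(s)=\sqrt n\,\psi(k-ns),$$
where
$$\psi(u)=\frac{\sqrt\gamma}{\Gamma(H+\frac12)}\Big((u+2)_+^{H-\frac12}-2(u+1)_+^{H-\frac12}+u_+^{H-\frac12}\Big).$$
Thus $Z_n=Q\big(n^{-1/2}\sum_{k=0}^{n-1}\psi_{n,k}\otimes\psi_{n,k}\big)$. For a fixed $\eta\in(0,1/2)$,
$$\psi\in L^2(\mathbb R),\qquad|\psi(u)|\le C|u|^{-1-\eta}\quad(|u|\ge3).\tag{3.4}$$
The Fourier transform of $\psi$ is
$$\phi(\xi)=\int\psi(u)e^{-2\pi iu\xi}du=\sqrt\gamma\,(e^{2\pi i\xi}-1)^2(2\pi i\xi)^{-H-\frac12}.$$
Put $f=|\phi|^2$, so that $\rho(u)=\int f(\xi)e^{2\pi iu\xi}d\xi$. We have $f(\xi)=q(\xi)|\xi|^{-1-2H}$, where $q$ is a nonconstant trigonometric polynomial of period $1$. The function $f$ is even, absolutely continuous and a.e. positive, and
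$$f(\xi)\le C(1+|\xi|)^{-1-2H},\qquad|\xi f'(\xi)|\le C(1+|\xi|)^{-2H},\qquad f'\in L^1(\mathbb R).\tag{3.5}$$
Its periodization $F=\sum_{r\in\mathbb Z}f(\cdot+r)$ is continuous, has bounded variation on $[0,1]$, and has Fourier coefficients $\rho(r)$. By Parseval's identity,
$$\tau^2=2\int_{\mathbb R}f^2,\qquad\sigma^2=2\int_0^1F^2-2\int_{\mathbb R}f^2=2\sum_{r\ne0}\int_{\mathbb R}f(\xi)f(\xi+r)\,d\xi>0.\tag{3.6}$$

*Step 1: reduction to the circle.* Set
$$\tilde\psi_{n,k}=\mathbf 1_{[0,1]}\sum_{m\in\mathbb Z}\psi_{n,k}(\cdot+m),\qquad\tilde K_n=n^{-1/2}\sum_{k=0}^{n-1}\tilde\psi_{n,k}\otimes\tilde\psi_{n,k}.$$
Let $n\geq3$ and $d_k=\min(k,n-k)$. For $m\ne0$, the interval $I_m=[k-n(m+1),k-nm]$ is at distance at least $d_k+n(|m|-1)$ from the origin. By (3.4),
$$\|\psi_{n,k}-\tilde\psi_{n,k}\|_2\le2\sum_{m\ne0}\|\psi\|_{L^2(I_m)}\le C(1+d_k)^{-\frac12-\eta}+C\sqrt n\sum_{m\ge1}(nm)^{-1-\eta}\le C(1+d_k)^{-\frac12-\eta}.$$
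Since $\|\psi_{n,k}\|_2=\|\psi\|_2$, summing over $k$ gives $\|Z_n-Q(\tilde K_n)\|_2\le Cn^{-\eta}$. By (2.1) and the Borel–Cantelli lemma,
$$Z_n-Q(\tilde K_n)=O(n^{-\eta}\log n)\quad\text{a.s.}\tag{3.7}$$

In the basis $e_j(s)=e^{-2\pi ijs}$ of the complex space $L^2[0,1]$, the coefficients of $\tilde\psi_{n,k}$ are $n^{-1/2}e^{2\pi ijk/n}\phi(j/n)$. Therefore $\tilde K_n$ has matrix
$$\tilde K_n(j,l)=n^{-1/2}\phi(j/n)\overline{\phi(l/n)}\;\mathbf 1_{n\mid j-l},\qquad j,l\in\mathbb Z.$$
Write $\tilde K_n=D_n+K_n$, where $D_n$ is the diagonal part. Both summands are real symmetric operators, because $f$ is even. We call $A_n=Q(K_n)$ the aliasing term.

*Step 2: the diagonal term.* The variables $\mathcal E_j=|W(e_j)|^2$, $j\ge1$, are independent standard exponentials, and
$$Q(D_n)=\frac{f(0)}{\sqrt n}\big(W(e_0)^2-1\big)+\frac2{\sqrt n}\sum_{j\ge1}f(j/n)(\mathcal E_j-1).$$
By the Komlós–Major–Tusnády theorem [9], an enlargement of the probability space carries a standard Brownian motion $\beta$ such that
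$$T(u):=\sum_{1\le j\le u}(\mathcal E_j-1)-\beta(u)=O(\log(2+u)),\qquad u\ge0,\quad\text{a.s.}$$
Define
$$U(t)=2e^{-t/2}\int_0^\infty f(e^{-t}u)\,d\beta(u).$$
This Gaussian process is stationary, and its variance is $\tau^2$. For $t\ge0$, its covariance satisfies
$$0<E[U(0)U(t)]=4e^{t/2}\int_0^\infty f(u)f(e^tu)\,du\le Ce^{-t/2}.\tag{3.8}$$
Integrate by parts on $[0,M]$ and let $M\to\infty$. Using (3.5), we obtain, a.s.,
$$\sum_{j\ge1}f(j/n)(\mathcal E_j-1)-\int_0^\infty f(u/n)\,d\beta(u)=-\int_0^\infty T(nu)f'(u)\,du=O(\log n).$$
Together with (3.7), this shows that
$$Z_n=U(\log n)+A_n+O(n^{-\eta}\log n)\quad\text{a.s.}\tag{3.9}$$

*Step 3: regularity of $U$.* We claim that, as $t\downarrow0$,
$$E(U(t)-U(0))^2=4\int_0^\infty\big(e^{t/2}f(e^tu)-f(u)\big)^2du\sim\begin{cases}c\,t^{1+4H}&\text{if }H<1/4,\\ c\,t^2\log(1/t)&\text{if }H=1/4,\\ c\,t^2&\text{if }H>1/4.\end{cases}\tag{3.10}$$
The quotient $(e^{t/2}f(e^tu)-f(u))/t$ converges to $f(u)/2+uf'(u)$, which is not identically zero. By (3.5), the quotient is bounded by $C(1+u)^{-2H}$. Dominated convergence settles the case $H>1/4$.

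Let $H\le1/4$ and $\delta=e^t-1$. Up to a function of $L^2$ norm $O(\delta)$, the difference $e^{t/2}f(e^tu)-f(u)$ equals $\mathbf 1_{u\ge1}u^{-1-2H}(q(u+\delta u)-q(u))$. It thus suffices to study
$$v(\delta)=\int_1^\infty\big(q(u+\delta u)-q(u)\big)^2u^{-2-4H}du.$$
If $H<1/4$, substitute $y=\delta u$. The Riemann–Lebesgue lemma and the integrable bound $C\min(y^2,1)y^{-2-4H}$ give
$$\delta^{-1-4H}v(\delta)\to\int_0^\infty\!\!\int_0^1\big(q(x+y)-q(x)\big)^2dx\;y^{-2-4H}dy\in(0,\infty).$$
If $H=1/4$, the range $u>1/\delta$ contributes $O(\delta^2)$. On the remaining range, the squared difference is $\delta^2u^2q'(u)^2+O(\delta^3u^3)$. Hence $v(\delta)\sim\delta^2\log(1/\delta)\int_0^1(q')^2$. This proves (3.10).

In particular $E(U(t)-U(0))^2\le C|t|$. So $U$ has a continuous version whose $1/3$-Hölder constants on $[k,k+2]$ are integrable and identically distributed. By the Borel–Cantelli lemma, they are a.s. at most $k$ for large $k$. Since $0\le\log n-\log x\le\log^{-6}x$ on $\Lambda(x)$,
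$$\max_{n\in\Lambda(x)}|U(\log n)-U(\log x)|=O(1/\log x)\quad\text{a.s.}\tag{3.11}$$

*Step 4: covariances of the aliasing terms.* We show that
$$\|K_n\|\le\frac C{\sqrt n},\qquad E[A_n^2]=\sigma^2+O(1/n),\qquad|E[A_nA_m]|\le C\,\frac{\gcd(n,m)}{\sqrt{nm}}.\tag{3.12}$$
The appearance of greatest common divisors is familiar from the theory of Riemann sums [17].

The matrix $\tilde K_n$ consists of rank one blocks, indexed by the residues $r$ modulo $n$, with norms $n^{-1/2}F(r/n)$. Also $\|D_n\|\le n^{-1/2}\sup f$. This gives the first estimate.

Next,
$$E[A_n^2]=\frac2n\sum_{r=0}^{n-1}F(r/n)^2-\frac2n\sum_{j\in\mathbb Z}f(j/n)^2.$$
These are Riemann sums of functions of bounded variation, so the second estimate follows from (3.6).

For the third, let $M=\operatorname{lcm}(n,m)$ and $u_j=|\phi(j/n)\phi(j/m)|$. Then
$$|E[A_nA_m]|\le\frac2{\sqrt{nm}}\sum_{r\ge1}\ \sum_{|j-l|=rM}u_ju_l.$$
If $|j-l|=rM$, one of the two indices has modulus at least $rM/2$. By (3.5), the corresponding factor is at most $Cr^{-1-2H}(nm/M^2)^{H+1/2}$. The other factor is summed using $\sum_ju_j\le C\sqrt{nm}$, which follows from the Cauchy–Schwarz inequality. Thus $|E[A_nA_m]|\le C(nm/M^2)^{H+1/2}$. Since $nm/M^2=\gcd(n,m)^2/(nm)\le1$, (3.12) follows.

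*Step 5: extremes of the aliasing terms.* Put $\omega(x)=\log\log x/\sqrt{\log x}$. Apply (2.1) with the parameter $\log n+2\log\log n$. By (3.12) and the Borel–Cantelli lemma, a.s. for large $n$,
$$|A_n|\le\sigma\sqrt{2\log n}+C\omega(n).\tag{3.13}$$

For the lower bound, let $\mathcal P_N$ be the set of primes in $[N,N+N/(2\log^6N)]$. The prime number theorem, with its classical error term $O(Ne^{-c\sqrt{\log N}})$, gives $d:=\#\mathcal P_N\sim N/(2\log^7N)$. For each of the two families $(\pm A_n)_{n\in\mathcal P_N}$, (3.12) yields $\Delta\le CN^{-1/2}\log N$.

Take $z=\sigma\sqrt{2\log N-20\log\log N}$ and $\delta=1/\log N$. Then $d\,P(G>z)\ge c\log^{5/2}N$ for large $N$, and (2.3) gives
$$P\Big(\max_{n\in\mathcal P_N}(\pm A_n)\le z-2\delta\Big)\le e^{-c\log^{5/2}N}+CN^{-1/2}\log^4N.$$
This is summable when $N$ runs through the cubes. For large $x$, the first cube $N\ge x$ satisfies $N=x+O(x^{2/3})$, so $\mathcal P_N\subset\Lambda(x)$. Combining this with (3.13), we get
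$$\max_{n\in\Lambda(x)}(\pm A_n)=\sigma\sqrt{2\log x}+O(\omega(x))\quad\text{a.s.}$$
Now (3.2) follows from (3.9) and (3.11).

*Step 6: distribution of the aliasing terms.* Let $g$ be smooth with compact support, and put $g_0=g-Eg(G)$. By (2.2) with $d=2$ and by (3.12),
$$|E[g_0(A_n)g_0(A_m)]|\le C\Big(\frac1{\sqrt n}+\frac1{\sqrt m}+\frac{\gcd(n,m)}{\sqrt{nm}}\Big).$$
Moreover,
$$\sum_{n,m\le N}\frac{\gcd(n,m)}{\sqrt{nm}}\le\sum_{r\le N}\Big(\sum_{k\le N/r}k^{-1/2}\Big)^2\le4N(1+\log N).$$
Hence $\sum_{n\le N}g_0(A_n)$ has second moment $O(N^{3/2})$. It therefore exceeds $N^{9/10}$ in modulus with probability $O(N^{-3/10})$. This is summable along fourth powers, whose gaps are $O(N^{3/4})$. As $g_0$ is bounded, $\sum_{n\le N}g_0(A_n)=O(N^{9/10})$ a.s.

Consequently, the average of $g_0(A_n)$ over $\Lambda(x)$ tends to zero a.s. Using countably many $g$, we see that the empirical law of $(A_n)_{n\in\Lambda(x)}$ converges weakly to $\nu$ a.s. By (3.9) and (3.11), so does that of $Z_n-U(\log x)$. Since $\nu$ has no atoms, (3.3) follows. ∎

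**Proof of Theorem 3.1.** Let $\Psi(y)=w(y)e^{-y^2/2}$ and $I(\theta)=\int^\infty\Psi(\theta(t))\,dt$. By (3.8) and (3.10), Theorem 2.2 applies to $\pm U/\tau$, and its criterion is the finiteness of $I(\theta)$. On $[2,\infty)$, the function $\Psi$ decreases, and $\Psi(y\pm1/y)/\Psi(y)$ stays between two positive constants.

Choose a continuous nondecreasing $\theta$ with $\theta(\log n)=b_n$, and put $\theta_*(t)=\min(\theta(t),2+t^{1/3})$. The series (3.1) and the integrals $I(\theta)$ and $I(\theta_*)$ converge or diverge together. Note that $\omega(e^t)=o(1/\theta_*(t+1))$.

Suppose that (3.1) converges. The function $\theta_*-1/\theta_*$ is nondecreasing and $I(\theta_*-1/\theta_*)<\infty$. So a.s. $|U(t)|\le\tau\theta_*(t)-\tau/\theta_*(t)$ for large $t$. By (3.2) with $x=n$, we get $|Z_n|\le z_n$ for large $n$.

Suppose that (3.1) diverges, and put $\theta_1(t)=\theta_*(t+1)$. Then $I(\theta_1+1/\theta_1)=\infty$, so a.s. there are arbitrarily large $t$ with
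$$U(t)>\tau\theta_1(t)+\tau/\theta_1(t).$$
Theorem 2.2 also gives $U(t)\le\tau(2+t^{1/3})$ eventually. Hence $\theta_1(t)=\theta(t+1)$ for all such $t$ that are large enough. By (3.2), the window $\Lambda(e^t)$ then contains an $n$ with
$$Z_n>\sigma\sqrt{2\log n}+\tau\theta(t+1)\ge z_n.$$
The same argument applies to $-Z_n$. ∎

**Proof of Corollary 3.4.** Write $\Pi_N$ for the frequency in the statement, and put $p(u)=P(|u+G|\le a)$. Partition the large integers into consecutive windows. By (3.3) and (3.11),
$$\Pi_N=\frac1N\sum_{n\le N}p(U(\log n))+o(1)\quad\text{a.s.}$$
Since $0\le p\le p(0)$, all limit points lie in $[0,p(0)]$.

Fix $M>0$. The event $\sup_{[0,M]}|U|<1/M$ has positive probability, as for any continuous centered Gaussian process. So does the event $\inf_{[0,M]}U>M$. Indeed, $U(t)$ is the sum of $\tau^{-2}E[U(t)U(0)]\,U(0)$ and a continuous process independent of $U(0)$, and the covariance is positive.

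By (3.8), $U$ is ergodic. Both events therefore occur a.s. after arbitrarily large time shifts. Letting $M\to\infty$ gives $\limsup\Pi_N=p(0)$ and $\liminf\Pi_N=0$. Finally, $\Pi_{N+1}-\Pi_N\to0$, so every intermediate value is a limit point. ∎

**Proof of Theorem 3.2.** To obtain explicit constants, we replace $U$ by a shift-averaged quadratic variation. For $x=e^t$, set
$$V(t)=\sqrt x\int_0^1\Big(x^{2H}\big(B_{s+2/x}-2B_{s+1/x}+B_s\big)^2-\rho(0)\Big)ds.$$
Then $V(t)=Q(T_t^*\mathbf 1_{[0,1]}T_t)$, where $T_t$ is the Fourier multiplier with symbol $\phi_t(\xi)=e^{-t/4}\phi(e^{-t}\xi)$.

The operator of $V(t)$ is nonnegative, with norm at most $Re^{-t/2}$, because $f\le F\le R$. The operator of $Z_n$ is nonnegative, with norm at most $R/\sqrt n$, because the $\psi_{n,k}$ have Gram matrix $(\rho(k-l))$. The norm of a difference of two nonnegative operators is at most the larger of their norms.

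*Variances.* Direct computation gives $E[Z_n^2]\le c_H$, $E[V(t)^2]\le\tau^2$, and
$$E[Z_nV(\log n)]=\frac2n\sum_{k=0}^{n-1}\int_{-k}^{n-k}\rho(u)^2du\ge\tau^2-\frac2n\int_0^\infty(2u+1)\rho(u)^2du.$$
Hence
$$E(Z_n-V(\log n))^2\le\sigma^2+\mu/n.\tag{3.14}$$

*Increments of $V$.* Let $\chi$ be the Fourier transform of $\mathbf 1_{[0,1]}$, so that $\|\chi\|_2=1$. By the Cauchy–Schwarz inequality, a kernel $g_1(\xi)\chi(\xi-\zeta)g_2(\zeta)$ has $L^2$ norm at most $\|g_1\|_4\|g_2\|_4$. By scaling, it follows that
$$\|V(t+s)-V(t)\|_2\le2\sqrt2\,\|\phi\|_4\,\|\phi_s-\phi\|_4,\qquad\|\phi\|_4^4=\tau^2/2.$$
Put $\lambda=2\pi|\xi|$. From $|e^{i\lambda}-1|\le\min(\lambda,2)\le2\lambda^H$ we get
$$|\phi(\xi)|\le4\sqrt{\gamma/\lambda},\qquad|\phi(\xi)/4+\xi\phi'(\xi)|\le7\sqrt{\gamma\lambda}.$$
For $0\le s\le1$, these bounds give $|\phi_s-\phi|\le10\sqrt\gamma\,\min(s\lambda^{1/2},\lambda^{-1/2})$. So $\|\phi_s-\phi\|_4^4\le10^4\gamma^2\cdot4s/(3\pi)$, and therefore
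$$\|V(t+s)-V(t)\|_2\le20\sqrt{\gamma\tau}\,s^{1/4}.\tag{3.15}$$

*Chaining.* Fix $j\ge1$, and note that $L>3$ and $\ell\le e^L/2$. Divide $[j-1,j)$ into $\lceil\ell^4\rceil$ equal intervals (the fine grid), and also into $\lceil L^4\rceil$ equal intervals (the coarse grid). For $t=\log n\in[j-1,j)$, let $t'$ be the last fine point not exceeding $t$, and let $t''$ be the last coarse point not exceeding $t'$.

Then $Z_n$ is the sum of the four terms below. The second column bounds the number of distinct variables of each type as $n$ varies. The third column uses (3.14) and (3.15).

| Term | Number at most | Standard deviation at most | $x$ in (2.1) |
|---|---|---|---|
| $Z_n-V(t)$ | $e^j$ | $(\sigma^2+\mu/n)^{1/2}$ | $\ell$ |
| $V(t)-V(t')$ | $e^j$ | $20\sqrt{\gamma\tau}/\ell$ | $\ell$ |
| $V(t')-V(t'')$ | $e^{4L}$ | $20\sqrt{\gamma\tau}/L$ | $5L$ |
| $V(t'')$ | $L^5$ | $\tau$ | $L+5\log L$ |

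Outside an event of probability at most $8e^{-L}$, all these variables obey the bound in (2.1). Their operator norms are at most $R\sqrt{e/n}$, and the four values of $x$ add up to at most $10\ell$. Since $20(\sqrt2+\sqrt{10})<100$ and $20\sqrt e<33$, the four bounds add up to at most $a_n(H)$.

Summing over $j$, the total probability of failure is at most
$$\frac\varepsilon3\sum_{k\ge2}\frac1{k\log^2k}\le\frac\varepsilon3\Big(\frac1{2\log^22}+\frac1{\log2}\Big)<\varepsilon.\qquad∎$$

**Remark 3.6.** The proofs of Theorems 3.1 and 3.3 and of Corollary 3.4 use only (3.4) and the properties of $f$ listed up to (3.5). These also hold for first differences when $H\le1/2$. In that case $q$ is a multiple of $\sin^2\pi\xi$. One takes $\eta=1/2-H$ if $H<1/2$, while $\psi$ is an indicator function if $H=1/2$.

The three results therefore hold for
$$\sqrt n\Big(n^{2H-1}\sum_{k=0}^{n-1}\big(B_{\frac{k+1}n}-B_{\frac kn}\big)^2-1\Big),$$
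with $\rho(u)=\frac12(|u+1|^{2H}-2|u|^{2H}+|u-1|^{2H})$.

For Brownian motion, $\rho(u)=(1-|u|)_+$, so $\tau^2=4/3$ and $\sigma^2=2/3$. The value $4/3$ is the known variance constant of subsampled and averaged realized variance [18]. We obtain, almost surely,
$$\limsup_{n\to\infty}\left(\sqrt n\,\Big|\sum_{k=0}^{n-1}\big(B_{\frac{k+1}n}-B_{\frac kn}\big)^2-1\Big|-\sqrt{\tfrac43\log n}-\sqrt{\tfrac83\log\log n}\right)=0.$$
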